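\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=2.3cm]{geometry}

\newcommand{\prob}{\operatorname{\mathsf{P}}}
\newcommand{\diff}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the geometric criteria for extremal dependence
via sublevel sets of the gauge function}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In geometric extremes, the dependence between large values of two light-tailed
variables is read from the limit set of their scaled sample cloud. For the
truncated gamma model, Lee and Wadsworth (2025) bounded the tail dependence
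coefficient in terms of the slopes of a ``pointy'' limit set, and deduced
asymptotic dependence. We give a short, elementary proof of the same bounds.
Taking the gauge function itself as the radial variable reduces each tail
probability to the weighted length of a sublevel set, and this length follows
from the definition of a derivative. No monotone decomposition, inverse function
or asymptotic series is needed, and the smoothness assumptions can be weakened.
The method also yields their criteria for asymptotic independence, and the exact
value of the coefficient when the two bounds differ.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A basic question about a bivariate model is whether it lets both variables be
extreme at once. Let $(X,Y)$ have continuous margins with $u$-quantiles $x_u$ and
$y_u$, and put
\[
  \chi(u)=\frac{\prob(X>x_u,\,Y>y_u)}{1-u}.
\]
The limit $\chi$ of $\chi(u)$ as $u\uparrow1$ is the tail dependence coefficient.
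One speaks of asymptotic dependence (AD) when $\chi>0$ and of asymptotic
independence (AI) when $\chi=0$.

The geometric approach relates this distinction to the limiting shape of large
samples \citep{NW22}. \citet{BN10} obtained AI from a blunt limit shape, and
\citet{BN12} gave conditions for AD when the density is homothetic.
\citet[Proposition~2]{EOW19} computed $\chi$ for random scale constructions with
equal margins whose angular part lies on the unit sphere of a symmetric norm.
For the truncated gamma model of \citet{WC24}, the main result of
\citet[Proposition~1]{LW25} gives explicit bounds on $\chi$ for every pointy limit
set. Such a set may be asymmetric and non-convex, and may touch the top and right
sides of the unit square at several points. More recently,
\citet[Proposition~3]{LG26} established AD for a particular family of gauge
functions with an exponential radial tail.

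To our knowledge, the argument of \citet{LW25} is the only earlier proof of their
bounds. It passes to densities by L'H\^opital's rule and divides the range of
angles into three types of interval. On each monotone interval it inverts the
gauge function, expands the transformed integrand and applies Watson's lemma.
Further expansions in fractional powers give their criteria for AI.

In this work, we replace these steps by two observations. First, when the radius
is measured by the gauge function, the model becomes a product measure above its
threshold. A tail probability is then an average of the weighted lengths of
sublevel sets of the gauge function along a side of the unit square. Second,
beside a point of contact where the slope is $\sigma$, the sublevel set at height
$1+\eps$ has length about $\eps/\sigma$. Dominated convergence joins the two.

Several ingredients have precedents. The passage from equal levels to equal
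quantiles is that of \citet{LW25}. The product form puts the model in the random
scale setting of \citet{H12} and \citet{EOW19}, and \citet[Section~3.1]{BN10}
integrate homothetic densities over scaled copies of a level set. For $0<c<\infty$,
the limit in our Lemma~\ref{lem:radius} is the gamma case of a result on random
contractions \citep[Theorem~3.1(a)]{HPT10}. We prove this case directly, and no
result from these papers is assumed.

Section~\ref{sec:background} recalls the model, Section~\ref{sec:results} states
the results, and Section~\ref{sec:conclusion} concludes. Proofs are in the
Appendix, where Section~\ref{app:main} contains the whole proof of the main result.

\section{Background}
\label{sec:background}

\subsection{Gauge functions and contact points}

Let $g$ be a continuous function on $[0,\infty)^2$, homogeneous of order one, with
$g(x,y)\ge\max(x,y)$. It is the gauge function of the limit set
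$G=\{g\le1\}\subseteq[0,1]^2$. In the notation of \citet{LW25}, put
\[
  k(q)=g(1,q),\qquad \tilde k(q)=g(q,1),\qquad q\ge0 .
\]
Both functions are at least $\max(1,q)$. The sets of contact points
\[
  D=\{q:k(q)=1\},\qquad \tilde D=\{q:\tilde k(q)=1\}
\]
therefore lie in $[0,1]$. They record where $G$ touches the right and top sides of
the unit square. Throughout, a tilde means that the two coordinates have been
exchanged.

\subsection{The truncated gamma model}

Let $R=X+Y$ and $W=X/R$, and write $g_w=g(w,1-w)$. The angle $W$ has a density
$f_W$. Given $W=w$, the radius $R$ is gamma with shape $\lambda>0$ and rate $g_w$,
conditioned to exceed a threshold $r_\tau(w)$. Thus $(R,W)$ has density
\begin{equation}
\label{eq:model}
  g_w^{\lambda}\,r^{\lambda-1}e^{-rg_w}\,h(w),\quad r>r_\tau(w),
  \qquad\text{where}\quad
  h(w)=\frac{f_W(w)}{\Gamma(\lambda)\,\overline F(r_\tau(w);\lambda,g_w)}
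\end{equation}
and $\overline F$ is the gamma survival function. The threshold $r_\tau$ is
bounded. This is also required in the proof of \citet{LW25}, where the density is
integrated along entire vertical and horizontal half-lines far from the origin.
Since $r_\tau(w)g_w$ is bounded, $h$ is at most a constant multiple of $f_W$, and
so it is integrable.

The angular density enters the results through the weights
\begin{equation}
\label{eq:b}
  b(q)=\frac{k(q)^\lambda}{(1+q)^2}\,h\Bigl(\frac1{1+q}\Bigr),\qquad
  \tilde b(q)=\frac{\tilde k(q)^\lambda}{(1+q)^2}\,h\Bigl(\frac q{1+q}\Bigr).
\end{equation}
These are the functions $b$ and $\tilde b$ of \citet{LW25}. Note that
$b(1)=\tilde b(1)$.

\section{Tail dependence in the truncated gamma model}
\label{sec:results}

\subsection{Bounds for a pointy limit set}

\begin{definition}
\label{def:pointy}
The limit set $G$ is \emph{pointy} if $D$ and $\tilde D$ are finite and contain $1$,
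and if $k$ and $\tilde k$ have finite non-zero one-sided derivatives at each point
of $D$ and $\tilde D$, respectively. At $0$, only the right derivative is meant.
\end{definition}

\begin{example}
\label{ex:kite}
For $\alpha,\beta>1$, let
\[
  g(x,y)=\min(x,y)+\alpha(y-x)_++\beta(x-y)_+ .
\]
Then $D=\tilde D=\{1\}$. The right and left derivatives at $1$ are $\alpha$ and
$1-\beta$ for $k$, and $\beta$ and $1-\alpha$ for $\tilde k$, so $G$ is pointy. The
choice $\alpha=\beta=1/\gamma$ gives the logistic gauge function.
\end{example}

\begin{assumption}
\label{ass:b}
The function $b$ is finite and continuous at each point of $D$, and $\tilde b$ is
finite and continuous at each point of $\tilde D$.
\end{assumption}

For a pointy limit set, define
\begin{equation}
\label{eq:constants}
  N=\frac{b(1)}{k'(1^+)}+\frac{\tilde b(1)}{\tilde k'(1^+)},\qquad
  M=\sum_{p\in D}\frac{b(p)}{k'(p^+)}
    -\sum_{p\in D\setminus\{0\}}\frac{b(p)}{k'(p^-)},
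\end{equation}
and define $\tilde M$ in the same way from $\tilde k$, $\tilde b$ and $\tilde D$.
Each $p\in D$ minimizes $k$, so $k'(p^+)>0>k'(p^-)$ and every contribution to $M$
is non-negative.

\begin{proposition}[\citealp{LW25}]
\label{prop:AD}
In model~\eqref{eq:model}, let $G$ be pointy, let Assumption~\ref{ass:b} hold, and
let $M,\tilde M>0$. Then
\[
  \chi_{\rm lower}:=\frac{N}{\max(M,\tilde M)}
  \le\liminf_{u\uparrow1}\chi(u)\le\limsup_{u\uparrow1}\chi(u)
  \le\frac{N}{\min(M,\tilde M)}=:\chi_{\rm upper}.
\]
\end{proposition}

The proof is in Section~\ref{app:main} of the Appendix.

\begin{remark}
These are exactly the bounds of \citet[Proposition~1]{LW25}. Their sum over the
index set $A$ is the second sum in $M$. Their sum over $B$, together with their
term $b(1)/k'(1^+)$, is the first. They assume that $k,\tilde k$ are piecewise
three times continuously differentiable, and that $b,\tilde b$ are continuous and
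piecewise twice continuously differentiable, on all of $[0,\infty)$.
Proposition~\ref{prop:AD} needs only first derivatives of $k,\tilde k$ and
continuity of $b,\tilde b$, and only at the contact points.
\end{remark}

\begin{remark}
The condition $M,\tilde M>0$ says only that the two fractions are defined. If
$f_W(1/2)>0$, that is, if $b(1)>0$, then this condition holds and
$\chi_{\rm lower}>0$, which gives AD. The original proof also uses $b(1)\ne0$.
\end{remark}

\subsection{Exact value of the coefficient}

When $M\neq\tilde M$, the bounds do not settle whether $\chi(u)$ converges. The
next result shows that it does. It is not needed for Proposition~\ref{prop:AD}, and
is proved in Section~\ref{app:exact} of the Appendix.

\begin{proposition}
\label{prop:exact}
Under the conditions of Proposition~\ref{prop:AD}, label the coordinates so that
$M\ge\tilde M$, and put $\beta=\tilde k'(1^+)$. Then $\beta>1$, the limit $\chi$
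exists, and
\[
  \chi=\chi_{\rm lower}
  +\frac{b(1)}{M}\cdot\frac{1-(\tilde M/M)^{\beta-1}}{\beta(\beta-1)} .
\]
\end{proposition}

\begin{example}
In Example~\ref{ex:kite}, suppose that $h$ is continuous and positive at $1/2$. Then
\[
  \frac{N}{b(1)}=\frac1\alpha+\frac1\beta,\qquad
  \frac{M}{b(1)}=\frac1\alpha+\frac1{\beta-1},\qquad
  \frac{\tilde M}{b(1)}=\frac1\beta+\frac1{\alpha-1}.
\]
The logistic case gives $\chi=(2-2\gamma)/(2-\gamma)$, in agreement with
\citet[Example~3]{LW25}. For $(\alpha,\beta)=(3,2)$, the bounds are $5/8$ and $5/6$,
and $\chi=23/32$.
\end{example}

\subsection{Criteria for asymptotic independence}

If the contact points carry much more mass than a sharp corner does, the marginal
tails dominate the joint tail. The following statement is proved in
Section~\ref{app:AI} of the Appendix.

\begin{proposition}[\citealp{LW25}]
\label{prop:AI}
In model~\eqref{eq:model}, let $b$ and $\tilde b$ be bounded near $1$. Suppose that
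$(k,b)$ satisfies one of the following conditions, and that $(\tilde k,\tilde b)$
satisfies the counterpart of one of them:
\begin{enumerate}
  \item $\int_D b(q)\diff q>0$;
  \item at some $p\in D$, a one-sided derivative of $k$ vanishes, and $b$ is
        continuous and positive;
  \item $k(0)=1$, $k'(0^+)$ is finite, and $b(q)\to\infty$ as $q\downarrow0$.
\end{enumerate}
Then $\chi=0$.
\end{proposition}

\begin{remark}
These conditions correspond to the three cases of \citet[Proposition~2]{LW25}.
Their first case is stated as $|D|>0$, and its proof divides by $\int_D b$, whose
positivity we have made explicit. The power-law expansions of $k$ and $b$ that they
assume in the other two cases are not needed.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

Both sets of criteria come from one quantity, the weighted length of the set
$\{k<1+\eps\}$ as $\eps\downarrow0$. The whole set governs the tail of $X$. Its part
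beyond $q=1$, together with the counterpart for $\tilde k$, governs the joint tail.
For a pointy limit set with $b(1)>0$, all these lengths are of order $\eps$, and
their ratios bound $\chi$. A flat contact, a tangency or an unbounded weight
enlarges the marginal lengths beyond that order, and $\chi$ vanishes.

\appendix
\section{Appendix}

Put $Q=Y/X$ and $a(t)=t^{\lambda-2}e^{-t}$. Let $\nu$ be the measure on $(0,\infty)$
with density $b(q)k(q)^{-\lambda}$. By~\eqref{eq:b}, it is the measure $h(w)\diff w$
written in the variable $q$, where $w=1/(1+q)$. In particular, $\nu$ is finite. For
an interval $I\subseteq(0,\infty)$, define
\[
  m_I(\eps)=\nu\{q\in I:\ k(q)<1+\eps\},\qquad \eps>0 .
\]

\subsection{Lemmas and proof for Proposition~\ref{prop:AD}}
\label{app:main}

\begin{lemma}
\label{lem:radius}
If $m_I(\eps)/\eps\to c\in[0,\infty)$ as $\eps\downarrow0$, then
$\prob(X>t,\,Q\in I)/a(t)\to c$ as $t\to\infty$.
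\end{lemma}

\begin{proof}
Let $S=g(X,Y)$, so that $S=Rg_W=Xk(Q)$ by homogeneity. Substituting $s=rg_w$
in~\eqref{eq:model} shows that, above the threshold, the law of $(S,Q)$ is the
product $s^{\lambda-1}e^{-s}\diff s\;\nu(\mathrm dq)$. For $t>\sup r_\tau$, the whole
region $\{x>t\}$ lies above the threshold, and $X>t$ means $k(Q)<S/t$. Since
$k\ge1$,
\[
  \prob(X>t,\,Q\in I)
  =\int_t^\infty s^{\lambda-1}e^{-s}\,\nu\{q\in I:\ k(q)<s/t\}\diff s .
\]
With $s=t+z$, this reads
\begin{equation}
\label{eq:identity}
  \frac{\prob(X>t,\,Q\in I)}{a(t)}
  =\int_0^\infty(1+z/t)^{\lambda-1}e^{-z}\;t\,m_I(z/t)\diff z .
\end{equation}
The integrand tends to $cze^{-z}$, whose integral is $c$. As $m_I$ is bounded and is
$O(\eps)$ near $0$, there is a constant $C$ with $m_I(\eps)\le C\eps$ for all
$\eps>0$. For $t\ge1$ the integrand is therefore at most $Cz(1+z)^{\lambda}e^{-z}$,
and dominated convergence applies.
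\end{proof}

\begin{lemma}
\label{lem:length}
If $G$ is pointy and Assumption~\ref{ass:b} holds, then, as $\eps\downarrow0$,
\[
  m_{(0,\infty)}(\eps)/\eps\to M,\qquad
  m_{(1,\infty)}(\eps)/\eps\to b(1)/k'(1^+).
\]
\end{lemma}

\begin{proof}
Fix $\delta>0$ so small that the intervals $(p,p+\delta)$, $p\in D$, and
$(p-\delta,p)$, $p\in D\setminus\{0\}$, are disjoint subsets of $(0,\infty)$. The
function $k$ is continuous, exceeds $1$ off $D$, and tends to infinity. Hence
$\{k<1+\eps\}$ lies within any prescribed distance of $D$ once $\eps$ is small, and
only these intervals contribute.

Take one of them, with endpoint $p\in D$, and let $\sigma>0$ be the absolute value
of the derivative of $k$ at $p$ from that side. Let $\theta>1$. Near $p$ in this
interval, $\sigma|q-p|/\theta\le k(q)-1\le\theta\sigma|q-p|$. So, for small $\eps$
and all $q$ in the interval,
\begin{equation}
\label{eq:squeeze}
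  |q-p|<\frac{\eps}{\theta\sigma}
  \quad\Longrightarrow\quad k(q)<1+\eps
  \quad\Longrightarrow\quad |q-p|<\frac{\theta\eps}{\sigma}.
\end{equation}
The density of $\nu$ tends to $b(p)$ at $p$, and $\theta>1$ is arbitrary. The
interval therefore contributes $\eps\,b(p)/\sigma+o(\eps)$. Summing over all the
intervals gives the first limit, and $(1,1+\delta)$ alone gives the second.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:AD}]
Split the joint tail along the diagonal:
\begin{equation}
\label{eq:split}
  J(t):=\prob(X>t,\,Y>t)=\prob(X>t,\,Y/X>1)+\prob(Y>t,\,X/Y>1).
\end{equation}
Lemmas~\ref{lem:radius} and~\ref{lem:length}, applied to $(X,Y)$ and to $(Y,X)$, give
\begin{equation}
\label{eq:tails}
  \frac{\prob(X>t)}{a(t)}\to M,\qquad
  \frac{\prob(Y>t)}{a(t)}\to\tilde M,\qquad
  \frac{J(t)}{a(t)}\to N .
\end{equation}
Let $t_-=\min(x_u,y_u)$ and $t_+=\max(x_u,y_u)$. Both tend to infinity as
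$u\uparrow1$, since neither variable is bounded. The larger marginal tail at $t_+$
and the smaller marginal tail at $t_-$ both equal $1-u$. Hence
\begin{equation}
\label{eq:sandwich}
  \frac{J(t_+)}{\max\{\prob(X>t_+),\prob(Y>t_+)\}}
  \le\chi(u)\le
  \frac{J(t_-)}{\min\{\prob(X>t_-),\prob(Y>t_-)\}} .
\end{equation}
By~\eqref{eq:tails}, the left side tends to $\chi_{\rm lower}$ and the right side to
$\chi_{\rm upper}$.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:exact}}
\label{app:exact}

\begin{proof}
Put $\alpha=k'(1^+)$ and $d=\log(M/\tilde M)\ge0$. The relation
$k(q)=q\tilde k(1/q)$ gives $k'(1^-)=1-\beta$, so $\beta>1$.

Write $x=x_u$ and $y=y_u$, and let $u\uparrow1$. By~\eqref{eq:tails},
\begin{equation}
\label{eq:quantiles}
  1-u\sim Ma(x)\sim\tilde Ma(y),
\end{equation}
so $\log a(y)-\log a(x)\to d$. Since $(\log a)'(t)\to-1$ as $t\to\infty$, the mean
value theorem gives $x-y\to d$.

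Now split the quadrant along the ray through its corner:
\begin{equation}
\label{eq:ray}
  \prob(X>x,\,Y>y)=\prob(X>x,\,Y/X>y/x)+\prob(Y>y,\,X/Y>x/y).
\end{equation}
Here $y/x=1-\{d+o(1)\}/x$ and $x/y=1+\{d+o(1)\}/y$. Both ratios tend to $1$, so for
fixed $z>0$ only the contact point $1$ eventually contributes to
$m_{(y/x,\infty)}(z/x)$ and to $\tilde m_{(x/y,\infty)}(z/y)$.
Applying~\eqref{eq:squeeze} on each side of that point gives
\begin{align*}
  x\,m_{(y/x,\infty)}(z/x)
    &\to b(1)\Bigl\{\frac z\alpha+\min\Bigl(d,\frac z{\beta-1}\Bigr)\Bigr\},\\
  y\,\tilde m_{(x/y,\infty)}(z/y)
    &\to b(1)\Bigl(\frac z\beta-d\Bigr)_+ .
\end{align*}
Use~\eqref{eq:identity} for each term of~\eqref{eq:ray}. The domination in
Lemma~\ref{lem:radius} is uniform in $I$, because $m_I\le m_{(0,\infty)}$, so we may
integrate these limits against $e^{-z}$. Together with~\eqref{eq:quantiles}, this
yields
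\[
  \chi(u)\to
  \frac{b(1)}{M}\Bigl\{\frac1\alpha+\frac{1-e^{-(\beta-1)d}}{\beta-1}\Bigr\}
  +\frac{b(1)}{\tilde M}\,\frac{e^{-\beta d}}{\beta}.
\]
Substituting $\tilde M=Me^{-d}$ and $N=b(1)(1/\alpha+1/\beta)$ gives the stated
formula.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:AI}}
\label{app:AI}

\begin{proof}
Since $k(q)\ge q$, we have $m_{(1,\infty)}(\eps)\le\nu((1,1+\eps))=O(\eps)$, and
likewise for $\tilde m_{(1,\infty)}$. The bound on the integrand
of~\eqref{eq:identity}, together with~\eqref{eq:split}, gives $J(t)=O(a(t))$.

Each of the three conditions implies that $m_{(0,\infty)}(\eps)/\eps\to\infty$.
\begin{enumerate}
  \item Here $m_{(0,\infty)}(\eps)\ge\int_D b(q)\diff q>0$ for every $\eps>0$.
  \item For any $L>0$ and all small $\eps$, the set $\{k<1+\eps\}$ contains an
        interval of length $L\eps$ with endpoint $p$. Hence
        $\liminf m_{(0,\infty)}(\eps)/\eps\ge Lb(p)$.
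  \item For some $\ell>0$ and all small $\eps$, the set $\{k<1+\eps\}$ contains
        $(0,\ell\eps)$. The infimum of the density of $\nu$ over this interval tends
        to infinity.
\end{enumerate}
Fatou's lemma in~\eqref{eq:identity} now gives $\prob(X>t)/a(t)\to\infty$, and
similarly $\prob(Y>t)/a(t)\to\infty$. In particular, both variables are unbounded,
so $t_-\to\infty$ and the right side of~\eqref{eq:sandwich} tends to $0$.
\end{proof}

\end{document}
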